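# Gaussian-Smoothed Optimal Transport: Nonconvergence of Optimal Plans and a Sharp Tolerance Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian-smoothed optimal transport (GOT) compares two probability measures through the 1-Wasserstein distance between their convolutions with noise of level $\sigma$. Goldfeld and Greenewald stated that its optimal plans converge as $\sigma\to0$. Their argument gives convergent subsequences, and leaves open whether the plans can always be *chosen* to converge. We show that they cannot, in any dimension $d\ge2$. For any sequence of noise levels tending to zero, there are two measures, each carried by four line segments, whose optimal plans form an infinite-dimensional set. For *every* plan in this set, there is a subsequence along which *all* smoothed optimal plans converge to it. Such examples exist for every centered noise with a density and a finite second moment, and also when a prescribed error $o(\sigma)$ in the cost is tolerated. This is sharp: tolerances $\epsilon_k$ at noise levels $\sigma_k$ permit a convergent choice for all pairs with finite first moments if and only if $\liminf_k\epsilon_k/\sigma_k>0$. We also show that, for mutually singular measures, all limit plans move mass in the same directions.

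## 1 Introduction

The 1-Wasserstein distance between probability measures $\mu$ and $\nu$ on $\mathbb R^d$ is

$$\mathsf W_1(\mu,\nu)\triangleq\min_{\pi\in\Pi(\mu,\nu)}\mathsf C(\pi),\qquad \mathsf C(\pi)\triangleq\int\|x-y\|\,d\pi(x,y),$$

where $\Pi(\mu,\nu)$ is the set of couplings. Goldfeld and Greenewald [1] studied its Gaussian-smoothed version $\mathsf W_1^{(\sigma)}(\mu,\nu)\triangleq\mathsf W_1(\mu*\mathcal N_\sigma,\nu*\mathcal N_\sigma)$. This is again a metric, and empirical measures of subgaussian laws converge in it at rate $n^{-1/2}$. Smoothing is also used to learn transport plans, with a noise level that decreases during training [2]. One would therefore like to know whether the plans settle down as the noise vanishes.

Theorem 4 of [1] asserts that optimal plans for $\mathsf W_1^{(\sigma_k)}$ converge weakly to an optimal plan for $\mathsf W_1$ when $\sigma_k\searrow0$. Its proof uses tightness, and so applies only to subsequences. The literal statement fails for a simple reason. Let $X$ be uniform on $\{-2,-1\}$ and let $Y$ be either $X+3$ or $-X$. Both couplings are optimal, and they stay optimal when the same noise is added to $X$ and $Y$. Alternating between them destroys convergence. Here, however, any consistent choice restores it. The real question is whether a convergent choice always exists, for instance through a secondary variational problem [3] or a well-chosen sequence of noise levels.

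Several works address related questions. For entropic regularization of the distance cost, limits have been identified under assumptions on the marginals by Di Marino and Louet [4] on the line, and by Nutz and Zhong [5] in higher dimensions. Gwozdz [6] constructed a Lipschitz cost on a compact metric space for which entropic plans do not converge, an analogue of chaotic temperature dependence in statistical mechanics [7]. Ding and Niles-Weed [8] analyzed the smoothed quadratic cost between finitely supported measures. They found regimes in which the effect of smoothing is exponentially small, and others in which it is linear in $\sigma$.

The closest result is that of Gwozdz [9]. It shows that the ray-monotone $\mathsf W_1$ plan is unstable under weak perturbations of a marginal, and that the sets of optimal plans may converge to a proper subset of the limiting optimal set. There, each perturbed marginal can be designed freely. In our problem one pair is fixed, and all perturbations are convolutions of that pair.

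**Contributions.** We show that, for $d\geq 2$, convergence can fail as badly as the subsequence statement allows. Our pair has disjoint compact supports and an infinite-dimensional set of optimal plans. For each of these plans, the whole set of smoothed optimal plans shrinks to it along some subsequence. Hence no rule for choosing among optimal plans can converge. The noise levels may be prescribed in advance, and so may the noise law, provided it is centered and has a density and a finite second moment. The pair depends on these choices and is singular with respect to Lebesgue measure.

We then determine what can be recovered. For mutually singular measures, we compute the first-order term of $\mathsf W_1^{(\sigma)}$ at $\sigma=0$ and show that all limit plans have the same joint law of starting point and direction. Finally, we allow plans that are optimal up to an error $\epsilon_k$. For $d\ge2$, a convergent choice exists for all pairs with finite first moments exactly when $\liminf_k\epsilon_k/\sigma_k>0$.

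## 2 Notation and Preliminaries

Write $\mathcal P_1(\mathbb R^d)$ for the probability measures with a finite first moment, $|\alpha|$ for the total mass of a measure $\alpha$, and $\alpha\wedge\beta$ for the largest measure below both $\alpha$ and $\beta$. Weak convergence is metrized by

$$\mathsf d(\alpha,\beta)\triangleq\sup\Big\{\int f\,d(\alpha-\beta):\ \|f\|_\infty\le1,\ \|f\|_{\mathsf{Lip}}\le1\Big\}.$$

The set of optimal plans for $\mathsf W_1(\mu,\nu)$ is $\mathcal O(\mu,\nu)$. For $x\ne y$, set $v(x,y)\triangleq(y-x)/\|y-x\|$.

**Definition 1 (Admissible Noise).** A probability measure $\mathcal G$ on $\mathbb R^d$ is *admissible* if it is centered and has a density and a finite second moment. We write $\mathcal G_\sigma$ for the law of $\sigma Z$, where $Z\sim\mathcal G$.

An admissible $\mathcal G$ is fixed throughout, and $\mathsf W_1^{(\sigma)}(\mu,\nu)$ now denotes $\mathsf W_1(\mu*\mathcal G_\sigma,\nu*\mathcal G_\sigma)$. GOT is the case $\mathcal G=\mathcal N(0,\mathrm I_d)$.

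**Definition 2 (Schedules and Forced Plans).** A *schedule* is a sequence $(\sigma_k,\epsilon_k)_{k\in\mathbb N}$ with $\sigma_k>0$, $\sigma_k\to0$ and $\epsilon_k\ge0$. Set

$$\mathcal O_k(\mu,\nu)\triangleq\big\{\pi\in\Pi(\mu*\mathcal G_{\sigma_k},\nu*\mathcal G_{\sigma_k}):\ \mathsf C(\pi)\le\mathsf W_1^{(\sigma_k)}(\mu,\nu)+\epsilon_k\big\}.$$

A plan $\pi\in\mathcal O(\mu,\nu)$ is *forced* if

$$\liminf_{k\to\infty}\ \sup_{\pi'\in\mathcal O_k(\mu,\nu)}\mathsf d(\pi',\pi)=0.$$

Exact optimality corresponds to $\epsilon_k=0$. If two distinct plans are forced, then no sequence $\pi_k\in\mathcal O_k(\mu,\nu)$ converges.

It is convenient to keep the noise as a separate variable. A *lift* is a law of $(X,Z,Y,Z')$ with $(X,Z)\sim\mu\times\mathcal G$ and $(Y,Z')\sim\nu\times\mathcal G$. The lifts form a weakly compact convex set. Every coupling $(\tilde X,\tilde Y)$ of the smoothed measures has the law of $(X+\sigma Z,Y+\sigma Z')$ for some lift. To see this, draw $(X,Z)$ from its conditional law given $X+\sigma Z=\tilde X$, and do the same for $(Y,Z')$.

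We use Kantorovich–Rubinstein duality, $\mathsf W_1(\mu,\nu)=\sup_{\|f\|_{\mathsf{Lip}}\le1}\int f\,d(\nu-\mu)$, and Brenier's theorem [10] in the following form. If $\rho$ is a compactly supported probability measure, then $\mathbb E\langle Z,V\rangle$ has a unique maximizer over the couplings $(Z,V)$ of $\mathcal G$ and $\rho$, and under it $V$ is a function of $Z$. The maximizer depends measurably on $\rho$ [11, Cor. 5.22].

Section 3 gives the counterexample, Section 4 treats transport directions, and Section 5 finds the tolerance threshold. All proofs are in Section 6.

## 3 Nonconvergence of Optimal Plans

Let $d\ge2$, and identify $\mathbb R^2$ with the span of the first two basis vectors $e_1,e_2$. Let $\mathcal T$ be the set of triples $\tau=(\alpha,\beta_-,\beta_+)$ of nonnegative measures on $[3,4]$ with $2|\alpha|+|\beta_-|+|\beta_+|=1$. With $\mathsf d$ summed over the three components, $\mathcal T$ is a compact metric space. Define

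$$\begin{aligned}
\mu_\tau&\triangleq\int\big(\delta_{(-2,s)}+\delta_{(-1,s)}\big)\,d\alpha(s)+\int\delta_{(-s,s)}\,d\beta_-(s)+\int\delta_{(s,-s)}\,d\beta_+(s),\\
\nu_\tau&\triangleq\int\big(\delta_{(1,s)}+\delta_{(2,s)}\big)\,d\alpha(s)+\int\delta_{(-s,-s)}\,d\beta_-(s)+\int\delta_{(s,s)}\,d\beta_+(s).
\end{aligned}$$

The points with parameter $s$ lie on the boundary $Q_s$ of the square $[-s,s]^2$. Four of them are its *corners*, which alternate between sources and targets. The other four are *inner points* of its top side. Every source is at distance at least $2$ from every target. We abbreviate $\mathcal O(\mu_\tau,\nu_\tau)$ and $\mathcal O_k(\mu_\tau,\nu_\tau)$ to $\mathcal O(\tau)$ and $\mathcal O_k(\tau)$.

For a Borel function $h:[3,4]\to[0,1]$, define a plan $\pi_{\tau,h}$ as follows. An inner source $(t,s)$ is translated to $(t+3,s)$ with probability $h(s)$, and is otherwise reflected to $(-t,s)$. The corner sources move vertically, from $(-s,s)$ to $(-s,-s)$ and from $(s,-s)$ to $(s,s)$.

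**Theorem 1 (Every Optimal Plan Is Forced).** *Let $d\ge2$, and fix a schedule with $\epsilon_k/\sigma_k\to0$. For all $\tau$ in a dense $G_\delta$ subset of $\mathcal T$:*

*i) $\mathcal O(\tau)$ consists exactly of the plans $\pi_{\tau,h}$, and is infinite-dimensional;*

*ii) every plan in $\mathcal O(\tau)$ is forced.*

See Section 6.1 for the proof. The oscillation can involve almost all of the mass, and any finite part of it survives perturbation.

**Corollary 1 (No Convergent Choice).** *Under the assumptions of Theorem 1, let $\eta\in(0,1)$. There are $\mu,\nu$ with disjoint compact supports, and optimal maps $T_0,T_1$ with*

$$\mu\big(\|T_0-T_1\|=1\big)>1-\eta,$$

*whose plans $\pi^0,\pi^1$ are both forced. Thus no sequence $\pi_k\in\mathcal O_k(\mu,\nu)$ converges.*

*Moreover, for each $m$ there are $k_1<\dots<k_m$ with the following property. For all $\mu',\nu'$ sufficiently close to $\mu,\nu$ in $\mathsf W_1$ and all $j\le m$, every plan in $\mathcal O_{k_j}(\mu',\nu')$ is within $\mathsf d$-distance $\eta$ of $\pi^{j\bmod2}$.*

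The proof is in Section 6.3. By the second part, smooth densities and finite point clouds can exhibit any finite number of oscillations. The restriction $d\ge2$ is necessary. On the line, the quantile couplings are optimal, and they converge because the quantile functions converge almost everywhere.

Theorem 1 follows by a category argument from the next lemma.

**Lemma 1 (Forcing at One Scale).** *Under the assumptions of Theorem 1, let the components of $\tau\in\mathcal T$ have finite, pairwise disjoint supports in $(3,4)$. Let $h$ take values in $\{0,1\}$, and let $\eta>0$. For every sufficiently large $k$, there is $\tau'\in\mathcal T$ with $\mathsf d(\tau',\tau)<\eta$ such that*

$$\mathsf d(\pi,\pi_{\tau,h})<\eta\quad\text{for all }\pi\in\mathcal O_k(\tau').$$

The proof (Section 6.2) splits each atom of $\alpha$ into many rows with spacing $\ell$, where $\sigma\ll\ell\ll\sqrt\sigma$, and adds a little mass at the nearby corners. Without noise, the corner mass moves vertically. With noise, diverting half of it through the rows saves an amount of order $\sigma$ and costs only an amount of order $\ell^2$.

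The diverted mass tilts the transport in all the rows, and its size determines the slope. A line of slope $\ell/3$ through an inner source meets an inner target only at horizontal distance $3$, which forces translation. A line of slope $\ell/2$ does so only at horizontal distance $2$ or $4$, which forces reflection.

A saving of order $\sigma$ also appears in [8] for the quadratic cost, and fine layers are used in [9] to restrict the optimal plans. Here the saving decides which layers are joined, so the restriction changes with $\sigma$ while the measures stay fixed.

## 4 Convergence of Transport Directions

The plans in Theorem 1 differ only in how far mass travels along a line. We next show that this is the only possible kind of oscillation for mutually singular $\mu$ and $\nu$. In that case $X\ne Y$ almost surely under every lift $\Gamma$, so we may define

$$\mathsf g(\Gamma)\triangleq\mathbb E_\Gamma\langle v(X,Y),Z-Z'\rangle.$$

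Let $\kappa(\mu,\nu)$ be the supremum of $\mathsf g$ over the lifts whose $(X,Y)$-marginal belongs to $\mathcal O(\mu,\nu)$.

**Theorem 2 (Selection of Directions).** *Let $d\ge1$, and let $\mu,\nu\in\mathcal P_1(\mathbb R^d)$ be mutually singular. Then:*

*i) $\mathsf W_1^{(\sigma)}(\mu,\nu)=\mathsf W_1(\mu,\nu)-\kappa(\mu,\nu)\,\sigma+o(\sigma)$ as $\sigma\to0$.*

*ii) There are laws $\xi,\xi'$, depending only on $\mu,\nu,\mathcal G$, with the following property. For any schedule with $\epsilon_k/\sigma_k\to0$ and any $\pi_k\in\mathcal O_k(\mu,\nu)$, each cluster point of $(\pi_k)$ is optimal, and under it $(X,v(X,Y))\sim\xi$ and $(Y,v(X,Y))\sim\xi'$.*

*iii) Suppose also that the supports are disjoint and that no half-line starting in $\mathsf{supp}(\mu)$ contains two points of $\mathsf{supp}(\nu)$. Then all the sequences in (ii) converge to the same plan.*

Item (iii) is a setting in which the zero-noise conclusion of [1, Theorem 4] holds, even if the unsmoothed optimal plan is not unique. The proof (Section 6.4) applies the method of secondary variational problems [3] to the lifts, followed by Brenier's theorem.

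## 5 Approximately Optimal Plans

For Gaussian noise, [1, Lemma 1] implies that adding common noise to an optimal coupling gives a smoothed plan that is optimal up to $2\sqrt d\,\sigma$. These plans converge. The constant $2\sqrt d$ can be replaced by any positive number, but the order $\sigma$ cannot be improved.

**Theorem 3 (Sharp Tolerance Threshold).** *Let $d\ge2$. For a schedule $(\sigma_k,\epsilon_k)_{k\in\mathbb N}$, the following are equivalent:*

*i) for all $\mu,\nu\in\mathcal P_1(\mathbb R^d)$, some sequence $\pi_k\in\mathcal O_k(\mu,\nu)$ converges weakly;*

*ii) $\liminf_{k\to\infty}\epsilon_k/\sigma_k>0$.*

*When these hold, the sequence can be chosen with its limit in $\mathcal O(\mu,\nu)$.*

The proof (Section 6.5) also shows that each individual pair has a convergent choice with some tolerance $o(\sigma)$. No single tolerance of that order works for all pairs.

## 6 Proofs

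### 6.1 Proof of Theorem 1

We first identify the unsmoothed optimal plans. Set

$$u(x)\triangleq\tfrac12\big(|x_1+x_2|-|x_1-x_2|\big),\qquad r(x,y)\triangleq\|y-x\|-u(y)+u(x).$$

**Lemma 2.** *For a source $x\in Q_s$ and a target $y\in Q_{s'}$, we have $r(x,y)\ge0$. Equality holds exactly when $s=s'$ and the two points lie on a common side. Every $\pi_{\tau,h}$ is optimal, and there are no other optimal plans if $\beta_-\wedge\beta_+=0$.*

*Proof.* The diagonals divide the plane into closed top, right, bottom and left sectors. On these, $u$ equals $x_1$, $x_2$, $-x_1$ and $-x_2$, respectively. If $x$ and $y$ lie in a common sector, then

$$r(x,y)=\sqrt{A^2+(s-s')^2}-A,\qquad A\triangleq u(y)-u(x)\ge2.\tag{1}$$

Otherwise, one of them is an inner point and the other is a bottom corner. In that case

$$u(y)-u(x)\le\max\{s,s'\}+2<s+s'\le\|y-x\|.$$

This proves the claims about $r$.

Every coupling $\pi$ has cost $\int u\,d(\nu_\tau-\mu_\tau)+\int r\,d\pi$, and the second integral vanishes for $\pi_{\tau,h}$. A plan is therefore optimal exactly when it moves mass along sides of the squares.

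For such a plan, the distribution of $s$ over the mass moved along bottom sides is dominated by both $\beta_-$ and $\beta_+$. If $\beta_-\wedge\beta_+=0$, this mass is zero. The bottom corners then use only vertical sides, which also exhausts the top corners. For $\alpha$-almost every $s$, what remains is a coupling of two uniform two-point measures. It is a mixture of translation and reflection. ∎

We also need a standard closedness property.

**Lemma 3.** *Fix $k$. If $\mu_j\to\mu$ and $\nu_j\to\nu$ in $\mathsf W_1$, and $\pi_j\in\mathcal O_k(\mu_j,\nu_j)$, then a subsequence of $(\pi_j)$ converges weakly to an element of $\mathcal O_k(\mu,\nu)$.*

*Proof.* Convolution contracts $\mathsf W_1$, so the smoothed marginals and the optimal costs converge. The plans are tight, and $\mathsf C$ is weakly lower semicontinuous. ∎

Let $\mathcal H$ be a countable, uniformly dense set of continuous functions from $[3,4]$ to $[0,1]$. For $h\in\mathcal H$ and $n\in\mathbb N$, define

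$$U_{h,n}\triangleq\bigcup_{k\ge n}\big\{\tau\in\mathcal T:\ \mathsf d(\pi,\pi_{\tau,h})<1/n\ \text{ for all }\pi\in\mathcal O_k(\tau)\big\}.$$

The maps $\tau\mapsto\mu_\tau$ and $\tau\mapsto\nu_\tau$ are $\mathsf W_1$-continuous, and $\tau\mapsto\pi_{\tau,h}$ is weakly continuous. By Lemma 3, each set in the union has a closed complement. Hence $U_{h,n}$ is open.

To see that it is dense, fix $\tau$. Approximate $h\alpha$, $(1-h)\alpha$, $\beta_-$ and $\beta_+$ by measures with the same masses and with finite, pairwise disjoint supports in $(3,4)$. This gives a triple $\tilde\tau$ and a $\{0,1\}$-valued function $\tilde h$ for which $\tilde\tau$ and $\pi_{\tilde\tau,\tilde h}$ are arbitrarily close to $\tau$ and $\pi_{\tau,h}$. Lemma 1 provides $k\ge n$ and $\tau'$ arbitrarily close to $\tilde\tau$, with all of $\mathcal O_k(\tau')$ arbitrarily close to $\pi_{\tilde\tau,\tilde h}$. By continuity, $\pi_{\tau',h}$ is close to $\pi_{\tau,h}$. Thus $\tau'\in U_{h,n}$ once the approximations are fine enough.

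The sets $\{\tau:|\beta_-\wedge\beta_+|<1/n\}$ are also dense. They are open because

$$|\beta_-\wedge\beta_+|=\inf_{h\in\mathcal H}\Big(\int h\,d\beta_-+\int(1-h)\,d\beta_+\Big).$$

Finally, $\{\tau:\alpha(B)>0\}$ is open and dense for each nonempty open interval $B\subset[3,4]$ with rational endpoints. By Baire's theorem, the intersection of these three countable families is a dense $G_\delta$ set.

Let $\tau$ belong to it. Then $\beta_-\wedge\beta_+=0$ and $\alpha$ has full support. Claim (i) follows from Lemma 2, since $h\mapsto\pi_{\tau,h}$ is affine and is injective up to $\alpha$-null sets. Each $\pi_{\tau,h}$ with $h\in\mathcal H$ is forced. These plans are dense in $\mathcal O(\tau)$, because $\mathcal H$ is $L^1(\alpha)$-dense among the $[0,1]$-valued Borel functions. The set of forced plans is closed by the triangle inequality, so Claim (ii) follows. ∎

### 6.2 Proof of Lemma 1

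Set $\ell_k\triangleq\big(\sigma_k(\epsilon_k+\sigma_k^2)\big)^{1/4}$. Since $\epsilon_k/\sigma_k\to0$, we have

$$\ell_k^2=o(\sigma_k),\qquad\sigma_k=o(\ell_k),\qquad\epsilon_k=o(\ell_k^2).\tag{2}$$

**The perturbation.** Write $\alpha=\sum_sw_s\delta_s$, where $s$ ranges over the support of $\alpha$. Put $p_s\triangleq2+h(s)$ and $f_s\triangleq6/p_s$. Both belong to $\{2,3\}$. Fix an integer $N\ge200$. For small $\ell\ge0$, define

$$\tau^\ell\triangleq c_N\Big(\sum_s\frac{w_s}N\sum_{z=1}^N\delta_{s+z\ell},\ \ \beta_-+\sum_s\frac{2f_sw_s}N\delta_s,\ \ \beta_++\sum_s\frac{2f_sw_s}N\delta_{s+(N+1)\ell}\Big),$$

where $c_N$ is chosen so that $\tau^\ell\in\mathcal T$. The added mass is at most $12|\alpha|/N\le6/N$. Hence $1-6/N\le c_N\le1$ and $\mathsf d(\tau^0,\tau)\le12/N$. We will prove that

$$\limsup_{k\to\infty}\ \sup_{\pi\in\mathcal O_k(\tau^{\ell_k})}\mathsf d(\pi,\pi_{\tau,h})\le\frac{232}N.\tag{3}$$

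The lemma then follows by choosing $N$ large and $\tau'=\tau^{\ell_k}$. Implicit constants below may depend on $N$, $\tau$ and $\mathcal G$.

Label the atoms of $\mu_{\tau^\ell}$ and $\nu_{\tau^\ell}$ as $x_i^\ell$ and $y_j^\ell$, keeping the labels distinct when positions merge at $\ell=0$. The masses of the labels do not depend on $\ell$. Let $\mathcal L$ be the compact set of laws of $(I,Z,J,Z')$ in which $I$ and $J$ are distributed according to these masses, $Z\sim\mathcal G$ is independent of $I$, and $Z'\sim\mathcal G$ is independent of $J$.

Take any $\pi_k\in\mathcal O_k(\tau^{\ell_k})$. As in Section 2, $\pi_k$ is the law of $(x_I^{\ell_k}+\sigma_kZ,\ y_J^{\ell_k}+\sigma_kZ')$ under some $\Gamma_k\in\mathcal L$. Consider any subsequence along which $\Gamma_k$ converges, say to $\bar\Gamma$. Along it, $\pi_k$ converges to the law $\bar\pi$ of $(x_I^0,y_J^0)$ under $\bar\Gamma$. For (3), it suffices to show that $\mathsf d(\bar\pi,\pi_{\tau,h})\le232/N$.

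**Expansion of the cost.** Set

$$r_{ij}^\ell\triangleq r(x_i^\ell,y_j^\ell),\qquad v_{ij}\triangleq v(x_i^0,y_j^0),\qquad\mathsf g(\Gamma)\triangleq\mathbb E_\Gamma\langle v_{IJ},Z-Z'\rangle.$$

For vectors $a\ne0$ and $b$,

$$0\le\|a+b\|-\|a\|-\frac{\langle a,b\rangle}{\|a\|}\le\frac{\|b\|^2}{2\|a\|}.\tag{4}$$

Sources and targets are at least $2$ apart, and $v(x_i^\ell,y_j^\ell)=v_{ij}+O(\ell)$. Uniformly in $\Gamma\in\mathcal L$, the smoothed plan induced by $\Gamma$ therefore has cost

$$\int u\,d(\nu_{\tau^\ell}-\mu_{\tau^\ell})+\mathbb E_\Gamma r_{IJ}^\ell-\sigma\,\mathsf g(\Gamma)+O(\sigma\ell+\sigma^2).$$

By (2) and the near-optimality of $\pi_k$,

$$\mathbb E_{\Gamma_k}r_{IJ}^{\ell_k}-\sigma_k\mathsf g(\Gamma_k)\le\mathbb E_\Gamma r_{IJ}^{\ell_k}-\sigma_k\mathsf g(\Gamma)+o(\ell_k^2),\tag{5}$$

again uniformly in $\Gamma\in\mathcal L$.

Call $(i,j)$ *tight* if $r_{ij}^0=0$. Let $\mathcal L_0\subset\mathcal L$ be the nonempty set of laws carried by tight pairs. By (1), a tight pair has $r_{ij}^\ell=O(\ell^2)$. Apply (5) with $\Gamma\in\mathcal L_0$. Since $\mathsf g$ is bounded, letting $k\to\infty$ gives $\bar\Gamma\in\mathcal L_0$. Next, drop the nonnegative first term of (5) and divide by $\sigma_k$. The functional $\mathsf g$ is continuous, because the fixed laws of $Z$ and $Z'$ give uniform integrability. Hence $\bar\Gamma$ maximizes $\mathsf g$ on $\mathcal L_0$.

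**The corner masses split evenly.** Write

$$\mathsf g(\Gamma)=\sum_i\mathbb E\big[\langle v_{iJ},Z\rangle\mathbf 1_{\{I=i\}}\big]-\sum_j\mathbb E\big[\langle v_{Ij},Z'\rangle\mathbf 1_{\{J=j\}}\big].$$

For $\Gamma\in\mathcal L_0$, a label whose tight pairs all have the same direction contributes zero, since the noise is centered. This covers the inner labels. It also covers the labels coming from the original $\beta_\pm$, which have only their vertical partners because the three supports are disjoint.

It remains to consider, for each $s\in\mathsf{supp}(\alpha)$, the four added corners of $Q_s$. Each has mass $M_s\triangleq2c_Nf_sw_s/N$. If the bottom side carries mass $\theta_sM_s$, then each vertical side carries $(1-\theta_s)M_s$. Thus every corner uses its horizontal side for the same fraction $\theta_s$ of its mass.

For $a\ne0$, let $q_a$ be the quantile function of $\langle a,Z\rangle$, and set

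$$\psi_a(\theta)\triangleq\int_{1-\theta}^1q_a(t)\,dt.$$

Any event $E$ of probability $\theta$ satisfies $\mathbb E[\langle a,Z\rangle\mathbf 1_E]\le\psi_a(\theta)$, with equality for the upper $\theta$-tail of $\langle a,Z\rangle$. This variable has no atoms, so $q_a$ is strictly increasing and $\psi_a$ is strictly concave. Centering gives $\psi_{-a}(\theta)=\psi_a(1-\theta)$.

The horizontal and vertical directions differ by $\pm(e_1+e_2)$ at the two source corners, and by $\pm(e_1-e_2)$ at the two target corners. Consequently,

$$\mathsf g(\Gamma)\le\sum_sM_s\psi(\theta_s),\qquad\psi\triangleq\psi_{e_1+e_2}+\psi_{-e_1-e_2}+\psi_{e_1-e_2}+\psi_{e_2-e_1}.$$

The function $\psi$ is strictly concave and symmetric about $1/2$, so $1/2$ is its unique maximizer.

The value $\sum_sM_s\psi(1/2)$ is attained in $\mathcal L_0$. Send half of each added source to each adjacent corner, and couple the other labels along tight pairs. Given $(I,J)$, draw $Z$ and $Z'$ independently. At an added corner, use $\mathcal G$ conditioned on the relevant upper half for a horizontal move, and on its complement for a vertical move. At every other label, use $\mathcal G$ itself.

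It follows that $\bar\Gamma$ has $\theta_s=1/2$ for every $s$.

**The rows solve a quadratic transport problem.** Fix $s\in\mathsf{supp}(\alpha)$. Let $\mathcal I_s$ and $\mathcal J_s$ be the source and target labels that lie on the top side of $Q_s$ when $\ell=0$. All pairs in $\mathcal I_s\times\mathcal J_s$ are tight and have direction $e_1$.

Give these labels coordinates $(t,z)$. The inner atom at $(t,s+z\ell)$ has coordinates $(t,z)$, the left corner has $(-s,0)$, and the right corner has $(s,N+1)$. Write $\Delta t$ and $\Delta z$ for the increments from $i$ to $j$. By (1),

$$\frac{r_{ij}^\ell}{\ell^2}\longrightarrow\frac{(\Delta z)^2}{2\Delta t}\qquad\text{as }\ell\to0.\tag{6}$$

Let $m_k$ and $\bar m$ be the laws of $(I,J)$ under $\Gamma_k$ and $\bar\Gamma$, restricted to $\mathcal I_s\times\mathcal J_s$. We may modify $\Gamma_k$ on the event $E_s=\{(I,J)\in\mathcal I_s\times\mathcal J_s\}$, replacing $m_k$ by any nonnegative matrix $m'$ with the same marginals. To do so, draw the labels according to $m'$, draw $Z$ from its old conditional law given $I$ and $E_s$, and draw $Z'$ from its old conditional law given $J$ and $E_s$.

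This preserves the laws of $(I,Z)$ and $(J,Z')$ on $E_s$. The new law therefore lies in $\mathcal L$, and it has the same value of $\mathsf g$ because $v_{IJ}=e_1$ on $E_s$. By (5), uniformly in $m'$,

$$\sum_{i,j}m_k(i,j)\,r_{ij}^{\ell_k}\le\sum_{i,j}m'(i,j)\,r_{ij}^{\ell_k}+o(\ell_k^2).$$

The value of a finite transport problem is continuous in its costs and marginals. Dividing by $\ell_k^2$ and using (6), we find that $\bar m$ is optimal between its marginals for the cost $(\Delta z)^2/\Delta t$. It is then also optimal for

$$\tilde c\triangleq\frac{(\Delta z-\Delta t/p_s)^2}{\Delta t}=\frac{(\Delta z)^2}{\Delta t}-\frac{2\Delta z}{p_s}+\frac{\Delta t}{p_s^2},$$

since the marginals determine the integrals of the last two terms.

**Almost all of the mass follows $h$.** Measure mass in units of $c_Nw_s/N$. The marginals of $\bar m$ give mass $1$ to each inner label. Since $\theta_s=1/2$, they give mass $f_s$ to each of the two corners.

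Let $T(t)=t+3$ if $p_s=3$, and $T(t)=-t$ if $p_s=2$. This is the map prescribed by $h(s)$. Build a competitor by matching

$$(t,z)\longmapsto\Big(T(t),\ z+\frac{T(t)-t}{p_s}\Big),\qquad t\in\{-2,-1\},$$

whenever the new row index is at most $N$. These pairs have $\tilde c=0$. The two row shifts are $1,1$ if $p_s=3$ and $2,1$ if $p_s=2$, so in both cases they sum to $f_s$.

Exactly $f_s$ sources in the last two rows and $f_s$ targets in the first two rows remain unmatched. Send these sources to the right corner, and supply these targets from the left corner. Each of these $2f_s\le6$ pairs has $\Delta z\in\{1,2\}$ and $\Delta t\in[4,6]$, and hence $\tilde c\le1$. The total $\tilde c$-cost of $\bar m$ is therefore at most $6$.

Now consider a pair of inner labels whose $t$-coordinates are not related by $T$.

- If $p_s=3$, then $\Delta t\in\{2,4\}$ and $|\Delta z-\Delta t/3|\ge1/3$.
- If $p_s=2$, then $\Delta t=3$ and $|\Delta z-\Delta t/2|\ge1/2$.

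In both cases $\tilde c\ge1/36$, so such pairs carry at most $216$ units. At most $3$ further units go from inner sources to the right corner. Thus at least $2N-219$ of the $2N$ inner units follow $T$.

We return to the original units and sum over $s$. The atoms of the original $\beta_\pm$ move vertically under both $\bar\pi$ and $\pi_{\tau,h}$. Since $c_N\le1$,

$$|\bar\pi\wedge\pi_{\tau,h}|\ge c_N\Big(1-\frac{219|\alpha|}N\Big)\ge\Big(1-\frac6N\Big)\Big(1-\frac{110}N\Big)\ge1-\frac{116}N.$$

Hence $\mathsf d(\bar\pi,\pi_{\tau,h})\le232/N$, which proves (3). ∎

### 6.3 Proof of Corollary 1

The set $\{\tau:2|\alpha|>1-\eta\}$ is nonempty and open, so it contains a triple given by Theorem 1. Let $\pi^0$ and $\pi^1$ correspond to $h\equiv0$ and $h\equiv1$. Both are forced and are induced by maps. The two maps differ by distance $1$ at every inner source, and the inner sources have mass $2|\alpha|$.

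Choose $k_1<\dots<k_m$ such that every plan in $\mathcal O_{k_j}(\tau)$ is at distance less than $\eta$ from $\pi^{j\bmod2}$. By Lemma 3, each of these finitely many conditions persists in a $\mathsf W_1$-neighborhood of $(\mu_\tau,\nu_\tau)$. ∎

### 6.4 Proof of Theorem 2

Write $W=\mathsf W_1(\mu,\nu)$ and $\kappa=\kappa(\mu,\nu)$. For a lift $\Gamma$, let $\Gamma^\sigma$ be the law of $(X+\sigma Z,Y+\sigma Z')$.

Both $\Gamma\mapsto\mathsf C(\Gamma^0)$ and $\mathsf g$ are continuous on the set of lifts. Indeed, the fixed marginals give uniform integrability, and the integrand of $\mathsf g$ is continuous outside $\{X=Y\}$, which is null for every lift. The set

$$\mathcal M\triangleq\{\Gamma:\ \mathsf C(\Gamma^0)=W,\ \mathsf g(\Gamma)=\kappa\}$$

is therefore nonempty, and it is convex. For a fixed $\Gamma_\star\in\mathcal M$, dominated convergence gives

$$\mathsf C(\Gamma_\star^\sigma)=W-\kappa\sigma+o(\sigma).\tag{7}$$

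On the other hand, the first inequality in (4) shows that every lift satisfies

$$\mathsf C(\Gamma^\sigma)\ge\mathsf C(\Gamma^0)-\sigma\,\mathsf g(\Gamma).\tag{8}$$

Let $\epsilon_k/\sigma_k\to0$, and let $\Gamma_k$ be a lift of $\pi_k\in\mathcal O_k(\mu,\nu)$. Combining (7) and (8) yields

$$0\le\mathsf C(\Gamma_k^0)-W\le\sigma_k\big(\mathsf g(\Gamma_k)-\kappa\big)+o(\sigma_k).$$

Every cluster point of $(\Gamma_k)$ thus belongs to $\mathcal M$, and so $\mathsf g(\Gamma_k)\to\kappa$. Taking $\epsilon_k=0$ and using (7) and (8) proves Claim (i).

Every cluster point of $(\pi_k)$ has the form $\Gamma^0$ with $\Gamma\in\mathcal M$. Fix such a $\Gamma$, set $V=v(X,Y)$, and let $\rho_x$ be the conditional law of $V$ given $X=x$. We claim that, for $\mu$-almost every $x$, the conditional law of $(Z,V)$ is the Brenier coupling of $\mathcal G$ and $\rho_x$.

To prove this, keep $(X,Y,Z')$ and redraw $Z$ from its conditional law given $V$ under the Brenier coupling of $\mathcal G$ and $\rho_X$. The new $Z$ has law $\mathcal G$ given $X$, so we obtain a lift with the same $(X,Y)$-marginal. If the claim failed, this lift would have $\mathsf g>\kappa$, which is impossible.

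Thus $V$ is a function of $(X,Z)$ under every element of $\mathcal M$. Any two elements give $(X,Z)$ the same law, and their average is again in $\mathcal M$. Their two functions must therefore agree almost everywhere. In particular, the law of $(X,V)$ is constant on $\mathcal M$. The same argument with $(Y,Z',-V)$ in place of $(X,Z,V)$ completes Claim (ii).

Under the assumptions of Claim (iii), the map $(x,y)\mapsto(x,v(x,y))$ is continuous and injective on the $\sigma$-compact set $\mathsf{supp}(\mu)\times\mathsf{supp}(\nu)$. Its inverse is Borel, so $\xi$ determines the plan. The tight sequence $(\pi_k)$ then has a single cluster point, which does not depend on the sequence. ∎

### 6.5 Proof of Theorem 3

If (ii) fails, pass to a subsequence of the schedule along which $\epsilon_k/\sigma_k\to0$. Corollary 1, applied to this subsequence, gives a pair for which (i) fails.

Suppose (ii) holds. If $\mu=\nu$, use the diagonal couplings. Otherwise, write

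$$\mu=\zeta+\lambda\mu',\qquad\nu=\zeta+\lambda\nu',$$

where $\zeta=\mu\wedge\nu$, $\lambda>0$, and $\mu',\nu'\in\mathcal P_1(\mathbb R^d)$ are mutually singular. By duality, $\mathsf W_1^{(\sigma)}(\mu,\nu)=\lambda\mathsf W_1^{(\sigma)}(\mu',\nu')$ for all $\sigma\ge0$.

Take $\Gamma_\star$ as in Section 6.4 for the pair $(\mu',\nu')$. Let $\pi_\sigma$ leave $\zeta*\mathcal G_\sigma$ in place and move the remaining mass by $\lambda\Gamma_\star^\sigma$. These plans converge to an element of $\mathcal O(\mu,\nu)$. By (7) and Theorem 2(i),

$$\mathsf C(\pi_\sigma)=\mathsf W_1^{(\sigma)}(\mu,\nu)+o(\sigma).$$

Hence $\pi_{\sigma_k}\in\mathcal O_k(\mu,\nu)$ for all large $k$. For the finitely many other indices, take any optimal plan. ∎

## 7 Summary and Concluding Remarks

In dimension at least two, the zero-noise limit in [1, Theorem 4] holds in general only along subsequences. For suitable measures, each of infinitely many optimal plans attracts all smoothed optimal plans along its own subsequence. No tie-breaking rule, admissible noise law or fixed sequence of noise levels prevents this for all pairs. A convergent choice is guaranteed exactly when the tolerated cost error is eventually at least a constant multiple of $\sigma$. For mutually singular measures, smoothing does select the transport directions, and only the pairing of mass along lines can oscillate.

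Our examples are singular, and the construction relies on small shifts separating the rows. We have not determined whether absolute continuity guarantees a convergent choice of exactly optimal plans, nor treated limits at a positive noise level. It would also be useful to bound the number of oscillations of a given size for point clouds in terms of the number of points.

## References

[1] Z. Goldfeld and K. Greenewald, "Gaussian-smoothed optimal transport: Metric structure and statistical efficiency," in *AISTATS*, 2020. arXiv:2001.09206.

[2] R. Chu, J. Choi, and D. Kwon, "Rate-optimal noise annealing in semi-dual neural optimal transport: Tangential identifiability, off-manifold ambiguity, and guaranteed recovery," arXiv:2602.04110, 2026.

[3] L. Ambrosio and A. Pratelli, "Existence and stability results in the $L^1$ theory of optimal transportation," in *Optimal Transportation and Applications*, Lecture Notes in Mathematics, vol. 1813. Springer, 2003.

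[4] S. Di Marino and J. Louet, "The entropic regularization of the Monge problem on the real line," *SIAM Journal on Mathematical Analysis*, vol. 50, 2018.

[5] M. Nutz and C. Zhong, "Entropic regularization of Monge's problem," arXiv:2604.21578, 2026.

[6] M. Gwozdz, "Entropic optimal transport need not select a zero-temperature limit," arXiv:2607.16881, 2026.

[7] A. C. D. van Enter and W. M. Ruszel, "Chaotic temperature dependence at zero temperature," *Journal of Statistical Physics*, vol. 127, 2007.

[8] Y. Ding and J. Niles-Weed, "Asymptotics of smoothed Wasserstein distances in the small noise regime," arXiv:2206.06452, 2022.

[9] M. Gwozdz, "Instability of the ray-monotone selector for $W_1$-optimal transport," arXiv:2604.15474, 2026.

[10] Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions," *Communications on Pure and Applied Mathematics*, vol. 44, 1991.

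[11] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.
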